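# The Cost of Learning the Slater Margin under Drifting Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic constrained MDPs with hard constraints, Zuo and Stradi (2026) show that a baseline with margin $d$ can be safely replaced, in $\widetilde\Theta(1/(d\rho))$ episodes, by one whose margin is comparable to the Slater margin $\rho$. We determine the cost of this step when the mean costs can move by $\epsilon$ per episode, while the baseline keeps margin $d$ and one fixed policy keeps margin $\rho$. At fixed confidence, the cost of validating a given policy becomes
$$
\frac1{d\rho}\exp\left(\widetilde\Theta\left(\min\left\{\Big(\frac{\epsilon}{d\rho^2}\Big)^{1/3},\ \frac1{\sqrt\rho}\right\}\right)\right)
$$
once $\epsilon\gg d\rho^2$. Moreover, for any fixed small $\epsilon>0$ and failure probability $\delta$, the exponent of $1/d$ as $d\to0$ jumps from $1$ to $\Theta(\log(1/\delta)/\sqrt\rho)$. The upper bound extends to unknown $\rho$ and adversarial losses, with an extra factor that is polynomial in $1/\rho$ for fixed state and action spaces. The lower bound forces linear regret for the whole period.

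## 1 Introduction

Constrained Markov decision processes (CMDPs) model a learner that minimizes losses while keeping expected costs below given thresholds. Under *hard* constraints, the thresholds apply to each episode separately. The learner then needs a baseline policy with a known margin $d$, which may be far smaller than the best available margin $\rho$.

Zuo and Stradi (2026) prove that a poor baseline is only a temporary handicap. Their algorithm MA-OPS finds a policy with margin $\rho/2$ in $\widetilde O(1/(d\rho))$ safe episodes and attains the optimal regret $\widetilde O(\sqrt T/\rho+1/(d\rho))$. Their losses are arbitrary, but their cost distribution never changes.

Suppose instead that the mean costs can move by $\epsilon$ per episode. An observation is then accurate at scale $\rho$ for only $\rho/\epsilon$ episodes. If $\epsilon\gg d\rho^2$, observations expire before the search can finish. This raises the following question.

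> *Can the Slater margin still be learned safely when observations expire faster than the baseline lets the learner collect them, and at what cost?*

It can be learned, but the cost is a stretched exponential in $\epsilon/(d\rho^2)$. For example, take $d=\rho^4$ and $\epsilon=\rho^5$. Once a good baseline is known, this drift costs only $\widetilde O(\rho^{2/3})$ regret per episode. Yet it raises the time needed to obtain that baseline from about $\rho^{-5}$ to $\exp(\widetilde\Theta(\rho^{-1/3}))$.

**Table 1.** Episodes needed to safely validate a given policy with margin $\rho$. Here $\delta$ is fixed and small, $\rho$ is small, $d\le\rho/4$, $\epsilon=O(\rho^{3/2})$, and there are two constraints. Inside the exponentials, $\widetilde\Theta$ hides powers of $\log(\epsilon/(d\rho^2))$.

| Drift | Episodes | Source |
|---|---|---|
| $\epsilon=0$ | $\widetilde\Theta(1/(d\rho))$ | Zuo and Stradi (2026) |
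| $\epsilon=O(d\rho^2)$ | $O(1/(d\rho))$ | Theorem 1 |
| $d\rho^2\ll\epsilon\le d\sqrt\rho$ | $\frac1{d\rho}\exp\big(\widetilde\Theta\big((\epsilon/(d\rho^2))^{1/3}\big)\big)$ | Theorems 1, 3 |
| $\epsilon\ge d\sqrt\rho$ | $\frac1{d\rho}\exp\big(\widetilde\Theta(1/\sqrt\rho)\big)$ | Theorems 1, 3 |
| $\epsilon\ge4\sqrt d/\rho$ | $(1/d)^{\Theta(\log(1/\delta)/\sqrt\rho)}$ | Theorems 1, 3 |

### 1.1 Original Contribution

- **Safe search under drift.** We introduce *Random-Time Polynomial Search* (RT-PS). It estimates how often a policy has a small margin and commits to the policy at a random time. It does not need a confidence interval that certifies the policy at that time (Theorem 1).
- **Regret guarantee.** Without knowing $\rho$, the learner can confine the dependence of its regret on $d$ to the duration of this search (Theorem 2).
- **Matching lower bound.** Both the cube root and the saturation at $1/\sqrt\rho$ are necessary, already with one state and two actions (Theorem 3).

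### 1.2 Related Work

The closest work is Zuo and Stradi (2026), which builds on the baseline mixing of Liu et al. (2021) and Stradi et al. (2025). All three assume stationary costs.

For non-stationary constraints, Ding and Lavaei (2023) and Stradi et al. (2026) bound cumulative violation. Hamoud et al. (2025) obtain zero violation for slowly changing constraints that are observed exactly. Li et al. (2024) maintain safety under drift with noisy observations, and prove near-optimality when the problem becomes stationary. These works do not determine the cost of enlarging a small margin under drift. The $T\epsilon^{1/3}$ term in Theorem 2 comes from the usual restarting argument (Besbes et al., 2014) and is not our focus.

We borrow two ideas. Predicting an arbitrary sequence at a randomly chosen time appears in Drucker (2013) and Qiao and Valiant (2019). Polynomial estimators, and the dual construction of priors with equal moments, come from functional estimation (Lepski et al., 1999; Wu and Yang, 2019). Aggarwal (2026) brings tests of this kind to lower bounds on violation under noisy constraint values. The additional difficulty here is that the learner chooses its sampling rate and can gain information by taking risks. Our lower bound must control this trade at all scales at once.

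## 2 Preliminaries

We use the loop-free model of Zuo and Stradi (2026). It has states $X$, actions $A$, episode length $L$, a fixed unknown kernel $P$, and $m$ constraints with thresholds $\alpha\in[0,L]^m$. A policy $\pi$ has occupancy measure $q^\pi$. Losses $\ell_t\in[0,1]^{X\times A}$ are adversarial, and feedback is bandit.

In each episode the learner chooses a mixture of Markov policies, with occupancy $q_t$, and executes one draw from it. The costs in episode $t$ lie in $[0,1]$ and are independent of the past, of $\ell_t$, and of the action and transition randomness. Their laws are fixed in advance but may depend on $t$. We write $g_{t,i}$ for the mean cost vector of constraint $i$, and set
$$
v_{t,i}(\pi)=\frac{g_{t,i}^\top q^\pi-\alpha_i}{L}\in[-1,1].
$$
The *margin* of $\pi$ in episode $t$ is $-\max_iv_{t,i}(\pi)$. All margins are thus normalized by $L$.

**Assumption 1 (Strictly feasible policy).** The learner knows $d>0$ and a policy $\pi^\diamond$ whose margin is at least $d$ in every episode.

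**Assumption 2 (Bounded drift).** The learner knows $\epsilon\in(0,1]$ such that $\|g_{t+1,i}-g_{t,i}\|_\infty\le\epsilon$ for all $t,i$.

Assumption 2 gives $|v_{t+1,i}(\pi)-v_{t,i}(\pi)|\le\epsilon$. The *Slater margin* $\rho\ge d$ is the largest margin that a single policy has in all episodes.

An episode is *safe* if $g_{t,i}^\top q_t\le\alpha_i$ for every $i$. The regret is $R_T=\sum_{t\le T}\ell_t^\top(q_t-q^\star)$, where $q^\star$ is the best occupancy that is feasible in all episodes. The letters $c,C$ denote positive universal constants, which we have not optimized.

## 3 RT-PS: How to Learn a Margin from Expiring Observations

RT-PS receives a target margin $r\in[d,1]$ and a finite list $\Pi$ of candidate policies. Its main parameters are a width $w\in[r,1]$ and a degree $k$. All parameter values are given in Appendix A.1.

**Safe sampling.** The routine $\mathrm{Estimate}(\pi,\omega,n)$ lasts $n$ episodes. In each one it independently executes $\pi$ with probability $p=d/(2\omega)$, and $\pi^\diamond$ otherwise. It returns
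$$
Y_i=\frac1{pn}\sum_{t:\ \pi\text{ executed}}\frac{(\text{observed total cost } i\text{ in episode }t)-\alpha_i}{L},\qquad i\in[m].
$$
The mean of $Y_i$ is the average of $v_{t,i}(\pi)$ over the $n$ episodes, and its variance is at most $1/(pn)$. If $\omega\ge d$ and $\max_iv_{t,i}(\pi)\le\omega$, then episode $t$ is safe, because $p\omega-(1-p)d\le0$.

**Polynomial score.** Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
$$
f(x)=\frac{\mathsf T_k\big(1+(x+r)/w\big)}{\mathsf T_k\big(1+r/(4w)\big)}.
$$
This polynomial is close to zero on $[-2w,-r]$ and at least one on $[-3r/4,\infty)$. Let $F(x_1,\dots,x_k)$ be the unique symmetric polynomial that is affine in each variable and satisfies $F(x,\dots,x)=f(x)$.

**Probes.** A *probe* of $\pi$ has two steps and produces a score $S$.

1. *Screening.* For $\omega=1,\frac12,\dots,2w$, compute $Y=\mathrm{Estimate}(\pi,\omega,n_\omega)$. If $\max_iY_i>\omega/4$, abort the probe with $S=1$. After the last stage, call constraint $i$ *active* if $Y_i\ge-3w/2$. If $w=1$, there are no stages and every constraint is active.
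2. *Scoring.* Call $\mathrm{Estimate}(\pi,w,b)$ $k$ times, obtaining $Y^1,\dots,Y^k$. Set $S=\sum_{i\text{ active}}F(Y^1_i,\dots,Y^k_i)$.

**Algorithm 1 (RT-PS).**

1. Draw $J$ uniformly from $[N]$, and take the first candidate in $\Pi$.
2. For $n=1,\dots,J$:
   - Probe the current candidate. If $n=J$, return it.
   - If the sum of $S-\gamma$ over its probes exceeds $2D$, discard it and take the next candidate. If none remains, stop without returning a policy.

## 4 Theoretical Guarantees

### 4.1 Main Result

For $\Lambda\ge1$, define
$$
\Gamma=e+\frac{\Lambda\epsilon}{dr^2},\qquad
\Psi(r,\Lambda)=\Lambda\,\min\left\{(\Gamma\log\Gamma)^{1/3},\ r^{-1/2}\right\}\log\Gamma .
$$

**Theorem 1 (Safe baseline search).** *Suppose Assumptions 1 and 2 hold. Let $r\in[d,1]$, $\delta\in(0,1/2]$, $\Lambda=\log(2m/\delta)$, and $\epsilon\le r^{3/2}/(1100\Lambda)$. RT-PS stops within*
$$
\frac{|\Pi|^C}{dr}\exp\big(C\,\Psi(r,\Lambda)\big)
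$$
*episodes. With probability at least $1-\delta$, all of the following hold.*

1. *Every episode is safe.*
2. *If a policy is returned, its margin in the last episode is at least $r/2$.*
3. *If some policy in $\Pi$ has margin at least $r$ in every episode, a policy is returned.*

The first two guarantees do not require a good candidate to exist. We can therefore try decreasing targets without knowing $\rho$.

**Theorem 2 (Regret and constraint violation).** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1/2]$. There is an algorithm, not given $\rho$, such that with probability at least $1-\delta$ every episode is safe and*
$$
R_T\le\widetilde O\left(\sqrt{L|X|^3|A|}\ \frac{\sqrt T+T\epsilon^{1/3}}{\rho}\right)
+\frac{L}{d\rho}\left(\frac{2L|A|}{\rho}\right)^{C|X||A|}\exp\big(C\,\Psi(\rho,\Lambda_\rho)\big),
$$
*where $\Lambda_\rho=\log(2m\log(e/\rho)/\delta)$. The first term does not depend on $d$.*

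**Remark 1.** The factor that is exponential in $|X||A|$ comes from enumerating a grid of policies, and we do not claim that it is necessary. It does not affect the exponent of $1/d$.

### 4.2 Proof Analysis

Screening confines each active constraint to a range of order $w$. A polynomial that separates margin $r$ from margin $r/2$ on this range needs degree $k\approx\Lambda\sqrt{w/r}$. One score is very noisy, but $e^{\widetilde O(k)}$ scores bound the fraction of probes in which the margin was small. Since $J$ is uniform, this fraction bounds the probability of returning a bad policy.

All these probes must be safe. Screening therefore needs confidence $e^{-\widetilde O(k)}$ and lasts about $k/(dw)$ episodes. The drift over this period must be at most $w$, which requires $(w/r)^{3/2}\gtrsim\Gamma$. This gives the cube root. The saturation occurs at $w=1$, where screening is unnecessary. Appendices A and B contain the proofs.

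## 5 Regret Lower Bound

Let $\mathcal M(d,\epsilon)$ be the following class of instances, with $L=1$, $m=2$, and thresholds $1/2$. The baseline action $a_0$ has loss $1$ and deterministic costs $1/2-d$. The only other action, $a_1$, has loss $0$ and two independent Bernoulli costs whose means satisfy Assumption 2.

**Theorem 3 (Lower bound).** *Let $0<d\le\rho/4$, $\epsilon\in(0,1]$, and $\delta\in(0,e^{-17}]$. Suppose that*
$$
\kappa^\star:=\min\left\{\Big(\frac{\epsilon\log(1/\delta)}{d\rho^2}\Big)^{1/3},\ \rho^{-1/2}\right\}\ge C .
$$
*Consider any algorithm that, on each instance in $\mathcal M(d,\epsilon)$, keeps all episodes safe with probability at least $1-\delta$. There is an instance in $\mathcal M(d,\epsilon)$ with Slater margin $\rho$ on which, with probability at least $3/4$, we have $q_t(a_1)\le d/\rho$ for all $t\le T_0$, where*
$$
T_0\ge\frac1{d\rho}\exp\big(c\,\kappa^\star\log(1/\delta)\big).
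$$
*On this event $R_T\ge\frac34\min\{T,T_0\}$. If also $d\le(\epsilon\rho/4)^2$, the same conclusion holds with $T_0\ge(1/d)^{c\log(1/\delta)/\sqrt\rho}$.*

**Remark 2 (Tightness).** Theorem 3 also bounds the duration of any search with guarantees 1 and 2 of Theorem 1 for $r=\rho$. Indeed, if some policy has margin at least $\rho/2>d$, so does $a_1$. For $\epsilon\le\rho/2$, a successful search can therefore be followed by a safe play of $a_1$.

Taking $\Pi=\{a_1\}$, the exponents in Theorems 1 and 3 differ by a factor $O(\log^{4/3}\Gamma)$. When $d\le(\epsilon\rho/4)^2$, we have $\log\Gamma=O(\log(1/d))$, and they agree up to a constant factor.

The proof perturbs the costs of $a_1$ by tents with independent random heights. Under one prior, all tents point downward, so $a_1$ always has margin at least $\rho$. A second prior has the same low-order moments but also contains upward tents at many scales. Safety under the second prior limits how often the learner can sample at each rate. Within these limits, the learner cannot distinguish the two priors. Appendix C contains the proof.

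## A Analysis of Baseline Search

### A.1 Parameters and Duration

For a large universal constant $C_1$, let
$$
\chi=C_1\left((\Gamma\log\Gamma)^{1/3}+\frac{\log|\Pi|}{\Lambda\log\Gamma}\right).
$$
Let $w$ be the smallest integer power of two with $w\ge\min\{1,r\chi^2\}$. Set
$$
k=\big\lceil10\Lambda\sqrt{w/r}\big\rceil,\qquad
b=\left\lfloor\min\left\{\frac r{100k\epsilon},\frac1{dw}\right\}\right\rfloor,\qquad
V=m^2\Gamma^{11k},\qquad \gamma=\frac\delta{16},
$$
$$
N=\left\lceil\frac{6400|\Pi|^2V}{\delta^3}\right\rceil,\qquad
D=2\sqrt{\frac{NV}\delta},\qquad
u=\log\frac{8mN}\delta,\qquad
n_\omega=\left\lceil\frac{300u}{d\sqrt{\omega w}}\right\rceil .
$$
Since $k\le11\Lambda\sqrt{w/r}$, the condition on $\epsilon$ gives $b\ge1$.

**Lemma A.1.** *The duration bound of Theorem 1 holds. Each $v_{t,i}(\pi)$ varies by at most $r/100$ during scoring, and by at most $w/8$ during a whole probe.*

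*Proof.* Scoring lasts $kb$ episodes, and $\epsilon kb\le r/100$. By a geometric sum, screening lasts at most $730u/(dw)$ episodes. Moreover, $u\le C(k\log\Gamma+\log|\Pi|)$.

Screening occurs only if $w<1$. In that case $\sqrt{w/r}\ge\chi$, so $u\le C\Lambda\sqrt{w/r}\log\Gamma$, with $C$ independent of $C_1$. The drift during screening is then at most
$$
\frac{730\,\epsilon u}{dw}\le Cw\,\Gamma\log\Gamma\,\Big(\frac rw\Big)^{3/2}\le\frac{Cw}{C_1^3}\le\frac w{10}.
$$

The whole search lasts at most $N(730u+k)/(dr)\le e^{Cu}/(dr)$ episodes. Finally, $\sqrt{w/r}\le\min\{\sqrt2\chi,r^{-1/2}\}$ gives $u\le C(\Psi(r,\Lambda)+\log|\Pi|)$. ∎

### A.2 Screening and Scores

Call a probe *accurate* if, at each executed screening stage $\omega$, every $Y_i$ is within $\omega/8$ of its mean.

**Lemma A.2.** *Given the past, a probe is accurate with probability at least $1-\delta/(4N)$. An accurate probe has the following properties.*

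1. *All its episodes are safe.*
2. *It is not aborted if $\pi$ has margin at least $r$ in every episode.*
3. *If it is not aborted, then throughout the probe $v_{t,i}(\pi)\in[-2w,w]$ for active $i$, and $v_{t,i}(\pi)\le-r$ for inactive $i$.*

*Proof.* Each $Y_i$ is an average of $n_\omega$ independent terms. Their variances are at most $1/p$, and their deviations from their means are at most $2/p$. Bernstein's inequality bounds the failure probability by $2e^{-n_\omega d\omega/300}\le2e^{-u\sqrt{\omega/w}}$. Summing over constraints and stages gives at most $2me^{-u}=\delta/(4N)$.

In an accurate probe, Lemma A.1 gives $|Y_i-v_{t,i}(\pi)|\le\omega/4$ at stage $\omega$, for every episode $t$ of the probe. This proves property 2.

The first call to Estimate is safe because $v_{t,i}\le1$. Passing stage $\omega$ implies $v_{t,i}\le\omega/2$ throughout the probe, so the next calls are safe too. This proves property 1.

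The last stage has error at most $w/2$, which proves property 3. For $w=1$ that property is immediate. ∎

Call a probe *bad* if its policy has margin below $r/2$ in its last episode. Let $\overline S$ be the conditional mean of $S$ given the history at the end of screening.

**Lemma A.3.** *In an accurate probe, $\overline S\ge\mathbf 1\{\text{bad}\}-\gamma$, and the conditional second moment of $S$ is at most $V$. If the policy has margin at least $r$ in every episode, then $\overline S\le\gamma$.*

*Proof.* An aborted probe has $S=1$, and Lemma A.2 excludes it in the last claim. So suppose the probe is not aborted, and fix an active constraint $i$.

The variables $Y_i^1,\dots,Y_i^k$ are conditionally independent. Their means $x_1,\dots,x_k$ lie in $[-2w,w]$ and differ by at most $r/100$. Since $F$ is affine in each variable, constraint $i$ contributes $F(x_1,\dots,x_k)$ to $\overline S$.

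Write $f(x)=a\prod_l(x-z_l)$. Here $0<a\le(2/w)^k$ and $z_l\in[-3w,-r]$. Then $F$ is the average of $a\prod_l(x_l-z_{\varsigma(l)})$ over permutations $\varsigma$. Consequently,
$$
F\ge0\ \text{ if all }x_l\ge-r,\qquad F\ge f(-3r/4)=1\ \text{ if all }x_l\ge-3r/4. \tag{1}
$$

Now suppose that some $x_l\le-r$. We use the Grace–Walsh–Szegő theorem (Rahman and Schmeisser, 2002): if a polynomial is symmetric and affine in each variable, and its arguments lie in a closed disc, then it takes the same value at $(z,\dots,z)$ for some $z$ in that disc. Thus $F(x_1,\dots,x_k)=f(z)$ for a complex $z$ with $|z-x_l|\le r/100$.

The point $\zeta=1+(z+r)/w$ is within $r/(100w)$ of $[-1,1]$. Writing $\zeta=\cos(\theta+\mathrm is)$ with $\theta,s$ real, we have
$$
1+\frac{s^2}2\le\cosh s=\frac{|\zeta-1|+|\zeta+1|}2\le1+\frac r{100w}.
$$
Hence $|\mathsf T_k(\zeta)|\le e^{k|s|}\le e^{0.2k\sqrt{r/w}}$. The denominator of $f$ is at least $\frac12(1+\sqrt{r/(2w)})^k\ge\frac12e^{0.5k\sqrt{r/w}}$. Therefore
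$$
|F(x_1,\dots,x_k)|\le2e^{-3\Lambda}\le\gamma/m\qquad\text{if some }x_l\le-r. \tag{2}
$$

By (1) and (2), every active constraint contributes at least $-\gamma/m$. In a bad probe, some constraint has $v_{t,i}>-r/2$ in the last episode. It is active by Lemma A.2, and it contributes at least one by (1). If the policy always has margin at least $r$, then (2) applies to every active constraint. This proves both bounds on $\overline S$.

Finally, $|x_l-z_{l'}|\le4w$ and $\operatorname{Var}Y_i^l\le2w/(db)$. Jensen's inequality and independence give
$$
\mathbb E\,F(Y_i^1,\dots,Y_i^k)^2\le\Big(64+\frac8{dwb}\Big)^k\le\Big(80+\frac{17600\Lambda\epsilon}{dr^2}\Big)^k\le\Gamma^{11k}.
$$
The score is a sum of at most $m$ such terms. ∎

### A.3 Proof of Theorem 1

Let the procedure ignore $J$ and continue for $N$ probes, or until no candidate remains. This extended run is independent of $J$.

The partial sums of $\mathbf 1\{\text{accurate}\}(S-\overline S)$ form a martingale with variance at most $NV$. By Kolmogorov's inequality, they stay in $[-D,D]$ with probability at least $1-\delta/4$. By Lemma A.2, all probes are accurate with probability at least $1-\delta/4$. Work on both events. Then every episode is safe, and $S-\overline S$ sums to at most $2D$ in absolute value over any interval of probes.

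A candidate that always has margin at least $r$ satisfies $\overline S\le\gamma$. It is therefore never discarded, which proves guarantee 3.

Fix any candidate that is probed, and consider its $n$ probes other than the last. Their scores sum to at most $2D+\gamma n$. By Lemma A.3, at most $4D+2\gamma n$ of them are bad. The total number of bad probes is thus at most
$$
|\Pi|(1+4D)+2\gamma N\le\delta N/4 .
$$
Since $J$ is uniform and independent of the run, probe $J$ is bad with probability at most $\delta/4$. A union bound completes the proof. ∎

## B Proof of Theorem 2

**Search.** For $l=1,2,\dots$, run RT-PS with target $r_l=2^{-l}$ and confidence $\delta/(4l^2)$. Let $\Pi$ be the set of policies whose action probabilities are multiples of $1/\lceil L|A|/r_l\rceil$. Stop when a policy is returned. If $r_l<d$, return $\pi^\diamond$ instead. Otherwise, if the condition on $\epsilon$ in Theorem 1 fails, play $\pi^\diamond$ forever.

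Let $l^\star$ satisfy $\rho/4<r_{l^\star}\le\rho/2$. Rounding a policy to the grid changes its trajectory law by at most $r_l/2$ in total variation. Hence list $l^\star$ contains a policy with margin at least $r_{l^\star}$ in every episode.

With probability at least $1-\delta/2$, this phase is therefore safe and ends by step $l^\star$. Theorem 1 bounds its regret by the second term of Theorem 2. If it ends because the condition on $\epsilon$ fails, then $\epsilon^{1/3}/\rho\ge c\Lambda_\rho^{-1/3}$, and the first term already exceeds $LT$. Otherwise, we hold a policy with known current margin $s\ge\rho/8$.

**MA-OPS on short runs.** We use Theorems 2 and 3 of Zuo and Stradi (2026). In our normalization, for stationary costs, input margin $s$, Slater margin at least $\rho$, and horizon $W$, they give the following with high probability:

- Every episode of MA-OPS is safe.
- Its search returns a known margin of at least $\rho/2$ within $\widetilde O(|X|^2|A|/(s\rho))$ episodes.
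- Its regret against every feasible policy is $\widetilde O(L|X|\sqrt{|A|W}/\rho+|X|^3|A|/(s\rho))$.

Their proofs use the law of the costs only in their Lemma B.2. That lemma needs each empirical cost based on $n$ visits to be within $2\sqrt{u'/n}$ of its mean, except with probability $2e^{-u'}$, where $u'\ge1$ is their logarithmic parameter.

Take $W=\min\{T,\lfloor\epsilon^{-2/3}\rfloor\}$. By Azuma–Hoeffding, an empirical cost is within $\sqrt{u'/n}$ of the average of its $n$ means, except with probability $2e^{-2u'}$. In a run of $W$ episodes, that average is within $\epsilon W\le W^{-1/2}\le\sqrt{u'/n}$ of the mean in any episode of the run.

Their confidence event thus holds simultaneously for all mean cost matrices of the run, and so do the three guarantees. Their search bounds apply to every prefix, so truncation at $W$ is harmless.

**Regret after the search.** Restart MA-OPS every $W$ episodes, with confidence $\delta/(2T)$. Give it the latest baseline, with its known margin reduced by $\epsilon W$. If this margin is not positive, or if the search of MA-OPS does not finish within the run, play $\pi^\diamond$ forever. With probability at least $1-\delta/2$, the guarantees hold in all runs, so this phase is safe.

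Note that $T/\sqrt W\le\sqrt T+2T\epsilon^{1/3}$. If $W\rho^2\le\widetilde O(|X|^2|A|)$, the claimed bound exceeds $LT$. Otherwise $\epsilon W\le\rho/16$. By induction, every run starts with margin at least $\rho/16$, and every full run finishes its search.

The regret of a run is also at most $LW$. Using $\min\{x,y\}\le\sqrt{xy}$ and $L\le|X|$, it is $\widetilde O(\sqrt{L|X|^3|A|W}/\rho)$. Summing over at most $2T/W$ runs proves the theorem. ∎

## C Proof of Theorem 3

Notation in this appendix is independent of Appendix A. An algorithm with a finite horizon is extended by playing $a_0$.

### C.1 The Two Priors

Set $M=e^{44}$, $\eta=e^{-16}$, $c_0=1/(288M^2)$, and $\lambda=\lfloor\frac17\log\frac1{16\delta}\rfloor\ge2$. Let $\kappa$ be the largest power of two such that
$$
4\rho\kappa^2\le c_0,\qquad 32\,d\rho^2\kappa^3\le c_0\lambda\epsilon. \tag{3}
$$
Then $\kappa\ge c\kappa^\star$, and $\kappa\ge1$ because $\kappa^\star\ge C$. Put
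$$
k=\kappa\lambda,\qquad h=4\rho\kappa^2\le c_0,\qquad Q(z)=k\,|z/h|^{2/3}.
$$
The *levels* are the integers $j\in\{\lambda,2\lambda,4\lambda,\dots,k\}$. For each level, define
$$
x_j=h(j/k)^2,\qquad y_j=h(j/k)^{3/2},\qquad p^{(j)}=4d/x_j .
$$
Thus $4\rho\le x_j\le y_j\le h$, $Q(y_j)=j$, and $p^{(\lambda)}=d/\rho$.

**Lemma C.1.** *There are probability measures $\mu$ on $[-h,0]$ and $\nu$ on $[-h,h]$ with the same moments up to degree $k$. Each gives mass at least $3/4$ to zero and integrates $e^Q$ to at most $5/4$. Moreover, $\nu(\{x_j\})\ge e^{-6j}$ for every level $j$.*

*Proof.* Let $f$ be a polynomial of degree at most $k$ with $|f|\le e^Q$ on $[-h,0]$. Put $H(s)=f(-hs^2)$.

For real $|s|\le1$, we have $\log|H(s)|\le k|s|^{4/3}$. For real $|s|>1$, Chebyshev's extremal inequality gives $|H(s)|\le e^k|\mathsf T_{2k}(s)|\le e^k(2|s|)^{2k}$. The Poisson inequality for polynomials in the upper half-plane now yields, for $a>0$,
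$$
\log|H(\mathrm ia)|\le\frac1\pi\int_{\mathbb R}\frac{a\log|H(s)|}{s^2+a^2}\,ds
\le\frac{2ak}\pi\left(\int_0^1s^{-2/3}ds+\int_1^\infty\frac{1+2\log(2s)}{s^2}\,ds\right)\le5ak .
$$
Taking $a=j/k$ gives $|f(x_j)|\le e^{5j}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\vartheta_j$ on $[-h,0]$ with $\int e^Q\,d|\vartheta_j|\le e^{5j}$ and $\int f\,d\vartheta_j=f(x_j)$ for all $f$ of degree at most $k$. The measures
$$
\sum_je^{-6j}\vartheta_j^+\qquad\text{and}\qquad\sum_je^{-6j}\big(\vartheta_j^-+\mathrm{Dirac}(x_j)\big)
$$
have the same moments of degrees $0,\dots,k$. Each integrates $e^Q$ to at most $\sum_{j\ge2}(e^{-j}+e^{-5j})\le1/4$. Placing the remaining mass at zero gives $\mu$ and $\nu$. ∎

### C.2 Instances and Likelihoods

Let $W=\lfloor c_0k/(dh)\rfloor$ and $T_0=W\lfloor e^k\rfloor$. Then $W\ge c_0k/(2dh)\ge h/\epsilon$ by (3). Also $T_0\ge ce^k/(kd\rho)$, which gives the first stated bound on $T_0$.

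For $n\ge0$, define the tent $\phi_n(t)=[1-|t-1-nW|/W]_+$. *Window* $n$ is its support, which has fewer than $2W$ episodes. *Block* $n$ consists of the episodes with $-W/2\le t-1-nW<W/2$. The blocks partition time, each meets at most three windows, and $\phi_n\ge1/2$ on block $n$.

Given heights $Z_n\in[-h,h]$, let the two mean costs of $a_1$ be
$$
\beta+\sum_{n\text{ even}}\phi_n(t)Z_n\qquad\text{and}\qquad\beta+\sum_{n\text{ odd}}\phi_n(t)Z_n,\qquad\text{where }\beta=\tfrac12-\rho .
$$
Tents of equal parity are disjoint, so the drift is at most $h/W\le\epsilon$.

If all $Z_n\le0$, then $a_1$ has margin at least $\rho$ in every episode. Its second mean cost equals $\beta$ at $t=1$, so the Slater margin is exactly $\rho$.

Let $\mathbb P_\mu$ and $\mathbb P_\nu$ be the laws obtained from i.i.d. heights with the respective priors. Let $\mathcal F_t$ contain the learner's random seed and the first $t$ episodes. Then $p_{t+1}:=q_{t+1}(a_1)$ is $\mathcal F_t$-measurable.

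If $a_1$ is played in episode $t$, let $Y$ be its observed cost for the constraint containing tent $n$, and set $\xi_{n,t}=\phi_n(t)(Y-\beta)/(\beta(1-\beta))$. Otherwise set $\xi_{n,t}=0$. Then $|\xi_{n,t}|\le3$. The likelihood ratio of $Z_n=z$ against $Z_n=0$ is
$$
\mathcal L_n(z)=\prod_t(1+z\xi_{n,t}),
$$
where the product runs over the episodes played so far.

The joint likelihood factorizes over $n$. Hence, at any bounded stopping time, the heights are conditionally independent under $\mathbb P_\nu$, with laws proportional to $\mathcal L_n\,d\nu$. On the stopped history,
$$
\frac{d\mathbb P_\mu}{d\mathbb P_\nu}=\prod_n\frac{\int\mathcal L_n\,d\mu}{\int\mathcal L_n\,d\nu}. \tag{4}
$$

### C.3 Regular Windows

Suppose all episodes so far have $p_t\le p^{(\lambda)}$. The *level of a window* at time $t$ is the largest level $j$ such that $p_s\le p^{(j)}$ for all its episodes $s\le t$. It starts at $k$ and can only decrease. The episodes of window $n$ during which its level is $j$ form an interval, called *segment* $(n,j)$. Whether $t$ belongs to this segment is $\mathcal F_{t-1}$-measurable.

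Let $\mathcal L_{n,j}$ be the segment's factor in $\mathcal L_n$, and let $N_{n,j}$ be its number of plays of $a_1$ so far. Put $r_j=My_j\le1/6$. The segment is *regular* if
$$
N_{n,j}\le\frac j{9r_j^2},\qquad
\log\mathcal L_{n,j}(\pm4^ir_j)\le20\cdot2^ij\quad\text{for all integers }i\ge0\text{ with }4^ir_j\le\tfrac16 .
$$

**Lemma C.2.** *Suppose window $n$ has level $j$ and all its segments are regular. Then:*

1. *$\log\mathcal L_n(z)\le\eta Q(z)$ for real $|z|\le1/6$.*
2. *$\log\mathcal L_n(z)\ge-\eta Q(z)$ for real $|z|\le r_j$.*
3. *$3/4\le\int\mathcal L_n\,d\nu\le5/4$ and $\left|\int\mathcal L_n\,d(\mu-\nu)\right|\le e^{-20j}$.*

*Proof.* Consider a segment of level $l\ge j$, and let $S$ be the sum of its variables $\xi_{n,t}$. For $|z|\le1/6$,
$$
zS-9N_{n,l}z^2\le\log\mathcal L_{n,l}(z)\le zS .
$$
Regularity at $\pm r_l$ gives $|S|r_l\le21l$.

Write $v=|z|/r_l$. If $v\le1$, then $|\log\mathcal L_{n,l}(z)|\le22lv$. If $4^i\le v<4^{i+1}$ with $i\ge0$, we use that $\log\mathcal L_{n,l}$ is concave and vanishes at zero. This gives $\log\mathcal L_{n,l}(z)\le20lv/2^i\le40l\sqrt v$.

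Since $v=M^{-1}(Q(z)/l)^{3/2}$, two geometric sums over the levels give
$$
\sum_l40l\min\{v,\sqrt v\}\le\frac{40Q(z)}{\sqrt M}\sum_l\min\left\{\Big(\frac{Q(z)}l\Big)^{1/2},\Big(\frac l{Q(z)}\Big)^{1/4}\right\}\le\frac{400Q(z)}{\sqrt M}\le\eta Q(z).
$$
This proves part 1. It also proves part 2, because $|z|\le r_j$ implies $v\le1$ for every segment. The bounds on $\int\mathcal L_n\,d\nu$ follow from part 1, Lemma C.1, and $\mathcal L_n(0)=1$.

It remains to compare the two integrals. Since $l/r_l^2$ is proportional to $l^{-2}$, the window has at most $4j/(27r_j^2)$ plays of $a_1$. For real $a,b$ with $|a|\le1/6$, each factor satisfies $|1+(a+\mathrm ib)\xi|^2\le(1+a\xi)^2(1+36b^2)$. Hence
$$
|\mathcal L_n(a+\mathrm ib)|\le\exp\big(\eta Q(a)+3jb^2/r_j^2\big).
$$

Fix $z\in[-h,h]$ and set $s=e^{24}y_j$, so that $\eta Q(s)=j$ and $h+s\le1/6$. The function $Q$ is subadditive. Thus $|\mathcal L_n|\le e^{\eta Q(z)+2j}$ on every circle of radius $s$ centered between $0$ and $z$. By Cauchy's estimate, the Taylor polynomial of degree $j-1$ at zero approximates $\mathcal L_n(z)$ with error at most
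$$
\Big(\frac{|z|}s\Big)^je^{\eta Q(z)+2j}=e^{-22j}\Big(\frac{Q(z)}j\Big)^{3j/2}e^{\eta Q(z)}\le e^{-22j}e^{Q(z)} .
$$
The last step uses $\log x\le x/e$. The Taylor polynomial has the same integral under $\mu$ and $\nu$. The two integrals of $\mathcal L_n$ therefore differ by at most $\frac52e^{-22j}\le e^{-20j}$. ∎

### C.4 Stopping Argument

Call a block *$j$-exposed* at time $t$ if it contains an episode $s\le t+1$ with $p_s>p^{(j)}$. If block $n$ is $j$-exposed and $Z_n=x_j$, then that episode is unsafe. Indeed, its expected cost exceeds the threshold by at least
$$
p_s(x_j/2-\rho)-d\ge p_sx_j/4-d>0. \tag{5}
$$

Let $\sigma$ be the first time $t\in\{0,\dots,T_0-1\}$ at which one of the following holds.

- **(S1)** Some segment is not regular.
- **(S2)** Some block is $\lambda$-exposed, or at least $e^{8j}$ blocks are $j$-exposed for some level $j>\lambda$.

Let $\mathcal G$ be the event that neither occurs, and set $\sigma=T_0-1$ on $\mathcal G$. On this event, $p_t\le d/\rho$ for all $t\le T_0$.

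Every episode $t\le\sigma$ has $p_t\le p^{(\lambda)}$, so the levels are well defined. For $j<k$, a window of level at most $j$ meets a block that was already $2j$-exposed at time $\sigma-1$. In addition, at most $2e^k$ windows meet $[T_0]$. Consequently, at time $\sigma$ and for every level $j$,
$$
\text{at most }3e^{16j}\text{ of these windows have level at most }j. \tag{6}
$$

**Irregular segments are unlikely.** Fix $(n,j)$. Let $\mathbb P^0$ be the law in which $Z_n=0$ and the other heights have prior $\nu$. Condition on the segment starting by episode $\sigma$, and on the history before its start.

Under $\mathbb P^0$, each $\mathcal L_{n,j}(z)$ with $|z|\le1/6$ is a nonnegative martingale starting at one. By Ville's inequality, the likelihood conditions fail with probability at most $2\sum_{i\ge0}e^{-20\cdot2^ij}\le3e^{-20j}$.

Next let $I=j/(9r_j^2)\ge40j$. Over the segment,
$$
\sum_tp_t\le2Wp^{(j)}\le8c_0j/y_j^2=I/4 .
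$$
The process $\exp(N_{n,j}-2\sum_tp_t)$ is a supermartingale. The count condition thus fails with probability at most $e^{-I/2}\le e^{-20j}$.

On $\mathcal F_\sigma$, the density of $\mathbb P_\nu$ with respect to $\mathbb P^0$ is $\int\mathcal L_n\,d\nu$. Lemma C.2 applies one episode earlier, and one episode changes this density by a factor in $[1/2,3/2]$. The density therefore lies in $[3/8,15/8]$, and
$$
\mathbb P_\nu\big((n,j)\text{ is irregular at }\sigma\big)\le20e^{-20j}\,\mathbb P_\nu\big((n,j)\text{ starts by }\sigma\big).
$$
Sum over $n$ and $j$ and apply (6). The probability that (S1) holds at $\sigma$ is at most $60\sum_{j\ge2}e^{-4j}\le1/16$.

**Exposure is unlikely.** Suppose that (S2) holds at $\sigma$ for level $j$, and that (S1) does not hold. Call a $j$-exposed block $n$ *usable* if window $n$ has level $l\ge j/2$. In that case $x_j\le y_j\le3y_l\le r_l$. Lemmas C.1 and C.2 give
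$$
\mathbb P_\nu(Z_n=x_j\mid\mathcal F_\sigma)\ge\tfrac45e^{-6j-\eta j}\ge e^{-7j}.
$$

If $j=\lambda$, there is a usable block. If $j>\lambda$, then by (6) there are at least $e^{8j}-3e^{4j}\ge e^{8j}/2$ usable blocks. By (5) and conditional independence, the conditional probability of an unsafe episode is at least $e^{-7\lambda}$ in either case.

The algorithm is safe with probability at least $1-\delta$ under $\mathbb P_\nu$. This way of stopping therefore has probability at most $\delta e^{7\lambda}\le1/16$.

**Change of measure.** We have shown that $\mathbb P_\nu(\mathcal G)\ge7/8$. On $\mathcal G$, equations (4) and (6) and Lemma C.2 give
$$
\frac{d\mathbb P_\mu}{d\mathbb P_\nu}\ge1-\frac43\sum_{j\ge2}3e^{16j}e^{-20j}\ge0.99 .
$$
Hence $\mathbb P_\mu(\mathcal G)\ge3/4$. Some fixed sequence of nonpositive heights therefore gives $\mathcal G$ probability at least $3/4$.

In that instance, $a_1$ is always feasible and has zero loss. On $\mathcal G$, each of the first $T_0$ episodes thus has regret at least $1-d/\rho\ge3/4$, and later episodes have nonnegative regret.

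### C.5 The Exponent of $1/d$

Suppose $d\le(\epsilon\rho/4)^2$. Then $\kappa^\star=\rho^{-1/2}$, so $k\ge c\log(1/\delta)/\sqrt\rho$. Use the same priors, now with $W=\lceil1/\epsilon\rceil$ and $T_0=\lfloor d^{-k/2}\rfloor$. Stop when a block is $\lambda$-exposed or a window contains more than $k$ plays of $a_1$.

Up to this time, $p_t\le d/\rho$. Each window has at most $4/\epsilon$ episodes, and at most $2T_0$ windows meet $[T_0]$. The second way of stopping thus has probability at most
$$
2T_0\left(\frac{4d}{\epsilon\rho}\right)^{k+1}\le2\sqrt d\le\frac1{16}.
$$

Otherwise, every $\mathcal L_n$ has degree at most $k$. The density (4) then equals one, and $|\log\mathcal L_n(z)|\le6k|z|\le\eta Q(z)$ on $[-h,h]$. A $\lambda$-exposed block again has $Z_n=x_\lambda$ with conditional probability at least $e^{-7\lambda}$. Stopping by exposure alone therefore has $\mathbb P_\nu$-probability at most $1/16$.

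With probability at least $7/8$ under $\mathbb P_\nu$, and hence under $\mathbb P_\mu$, neither stop occurs before time $T_0$. Fixing the heights as before completes the proof. ∎
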